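# The on-line maximum likelihood estimate of a Lipschitz signal in white noise is not a semimartingale

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 60G35, 60J55, 49K15.

*Key words and phrases.* Maximum likelihood method, recursive estimation, local time, stochastic flow, power variation.

**Abstract.** A signal in white noise is estimated by maximum likelihood among functions whose first derivative is bounded by $M>0$. We ask how the estimate of the current value of the signal evolves as observation continues. It satisfies an equation of Kalman type whose gain is expressed through local times, but the equation has an additional term. On every time interval bounded away from zero this term has a finite and positive $4/3$-variation, in probability along uniform partitions, and we compute it. Consequently the on-line estimate is not a semimartingale in any filtration. The proof rests on the fact that the Pontryagin extremals for unsmoothed data form a continuously differentiable field. The method also gives the exact $4/3$-variation of the zero energy part of the median process of the expanding Bass–Burdzy flow.

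## 1. Introduction

Suppose that we observe

$$da(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad 0\le t\le1,\quad a(0)=0,\tag{1.1}$$

where $f\in\mathbf L_2[0,1]$ is nonrandom, $w$ is a standard Wiener process and $\varepsilon>0$. Fix $M>0$. The maximum likelihood estimate $\hat x_T$, based on the data up to time $T$, solves

$$I_T(x)=\frac12\int_0^Tx^2\,dt-\int_0^Tx\,da\longrightarrow\min,\qquad |x'|\le M.\tag{1.2}$$

Here $x$ is absolutely continuous and the second integral is defined by parts. We do not need $f$ to satisfy the constraint.

Milstein and Nussbaum [10] treat (1.2), for a fixed horizon, as a problem of optimal control. They smooth the data, write down the maximum principle, and solve it by iteration or by shooting with a regularizing parameter. We let the horizon move and study the *on-line estimate*

$$m(T)=\hat x_T(T).$$

If the constraint is replaced by the penalty $\frac\mu2\int x'^2dt$, as in Section 7 of [10], then $m$ is a Kalman–Bucy filter:

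$$dm=g\,(da-m\,dt),\qquad g'=\mu^{-1}-g^2.\tag{1.3}$$

Does the constrained estimate satisfy an Itô equation too, with some random gain and drift?

It does not. We show that

$$dm=g\,(da-m\,dt)+dR.\tag{1.4}$$

The gain $g$ comes from a Riccati equation in which $\mu^{-1}dt$ is replaced by $2M$ times the local time of the adjoint variable. For $0<S<T\le1$ and the uniform partition $(t_i)$ of $[S,T]$ with step $h\to0$, the additional term satisfies

$$h^{1-3q/4}\sum_i|R(t_{i+1})-R(t_i)|^q\longrightarrow c_q\int_S^T\sigma^q(t)\,dt\tag{1.5}$$

in probability, for every $q\ge1$. The process $\sigma$ is given by (5.3) and is positive almost everywhere. The constant is

$$c_q=E\Big|\int\ell(z)\,d\beta(z)\Big|^q,\tag{1.6}$$

where $\ell$ is the local time at time $1$ of a Wiener process and $\beta$ is an independent two-sided Wiener process. The integral in (1.6) is the Kesten–Spitzer variable [8]. Thus $R$ has zero quadratic variation and infinite total variation, and $m$ is not a semimartingale.

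Recursive maximum likelihood estimation goes back to Mortensen [11]. The recent works [3], [4] on his estimator use a quadratic cost of control and square integrable observations. For discrete Lipschitz regression, a forward and backward pass of dynamic programming is given in [1].

The closest probabilistic result is due to Rogers and Walsh [14], [15]; see [5] for another proof. They showed that the time spent by a Wiener process below its current level is not a semimartingale, and found the $4/3$-variation of its remainder. There the random field being evaluated is an explicit functional of the path. Our field solves an equation with feedback, a second order analogue of the flow of Bass and Burdzy [2]. For the first order flow, a decomposition like (1.4) appears in [9]. Prokaj and Bondici [12] proved that the associated median process is not a semimartingale, answering a question from [6]. In [13] they report simulations suggesting that its remainder has a finite positive $4/3$-variation. To my knowledge the exact variation has not been found for either flow, and the question has not been raised for (1.2).

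Section 2 constructs the field of extremals and Section 3 derives (1.4). Section 4 contains a general theorem on power variation. It is applied to $m$ in Section 5 and to the median in Section 6.

The law of $a$ is equivalent to that of $\varepsilon w$. Passing to an equivalent law preserves almost sure statements, convergence in probability, stochastic integrals and the semimartingale property. We can also divide $a$, $x$ and $M$ by $\varepsilon$. Hence **in all proofs and moment estimates $a$ is a standard Wiener process**. Its augmented filtration is $(\mathcal F_t)$, and $\|\cdot\|_r$ is the norm in $\mathbf L_r(P)$. Moment estimates hold for every $r\ge1$ and $N>0$, uniformly for $|\xi|,|\xi'|\le N$. The constants $C$ may depend on $r$, $N$ and other fixed parameters.

## 2. The field of extremals for unsmoothed data

Once the adjoint equation is integrated, the conditions of the maximum principle make sense for any continuous data. With initial value $\xi$ and the convention $\operatorname{sign}0=1$, they read

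$$x(t,\xi)=\xi+M\int_0^t\operatorname{sign}p(s,\xi)\,ds,\qquad\theta(t,\xi)=\int_0^tx(s,\xi)\,ds,\qquad p=\theta-a,\tag{2.1}$$

together with $p(T,\xi)=0$. The next theorem shows that shooting in $\xi$ requires neither smoothing nor a regularizing parameter. A dot denotes differentiation in $t$.

**Theorem 2.1.** *With probability one, the following statements hold for all $\xi\in\mathbb R$ and $T\in(0,1]$.*

*(i) System (2.1) has a unique solution, which is adapted. The function $p(\cdot,\xi)$ has an occupation density $L(t,\xi,y)$ with respect to Lebesgue time, continuous in $(t,\xi,y)$. We write $L(t,\xi)=L(t,\xi,0)$.*

*(ii) The derivatives $J=\partial_\xi\theta$ and $\dot J=\partial_\xi x$ exist, are jointly continuous, and satisfy*

$$J(0,\xi)=0,\qquad\dot J(t,\xi)=1+2M\int_0^tJ(s,\xi)\,L(ds,\xi).\tag{2.2}$$

*(iii) The equation $p(T,\xi)=0$ has exactly one root $\xi_T$, and $\hat x_T=x(\cdot,\xi_T)$ is the unique solution of (1.2). For every Borel function $F\ge0$,*

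$$\int_0^1F(t,\xi_t)\,dt=\int_{\mathbb R}d\xi\int_0^1F(t,\xi)\,J(t,\xi)\,L(dt,\xi).\tag{2.3}$$

**Proof.** As in [2], we construct the maximal solution and control its dependence on $\xi$ by local time. Start from $\theta_0=\xi t+Mt^2/2$ and put

$$\theta_{j+1}(t)=\xi t+M\int_0^t(t-s)\operatorname{sign}(\theta_j(s)-a(s))\,ds.$$

The sequence decreases. Since sign is right continuous, its limit solves (2.1). The limit is adapted and increasing in $\xi$. For $\xi<\xi'$ the difference $k(t)=\theta(t,\xi')-\theta(t,\xi)$ satisfies

$$\dot k(t)=\xi'-\xi+2M\operatorname{mes}\{s\le t:\,-k(s)\le p(s,\xi)<0\}.\tag{2.4}$$

In particular, $k$ and $\dot k$ are nondecreasing.

For fixed $\xi$, the process $p(\cdot,\xi)$ is a Wiener process with drift bounded by $|\xi|+M$. Let $L(t,\xi,y)$ be its local time and put $L^*(\xi)=\sup_yL(1,\xi,y)$. The maximum of Wiener local time has exponential moments of all orders. By Girsanov's theorem and the Cauchy–Schwarz inequality,

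$$Ee^{rL^*(\xi)}\le C,\qquad\|L(t',\xi,y)-L(t,\xi,y)\|_r\le C|t'-t|^{1/2}.\tag{2.5}$$

From (2.4) we have $\dot k\le\xi'-\xi+2ML^*(\xi)k$, so that

$$k(1)+\dot k(1)\le C(\xi'-\xi)e^{CL^*(\xi)}.\tag{2.6}$$

Tanaka's formula reads

$$\tfrac12L(t,\xi,y)=(p(t,\xi)-y)^+-(-y)^+-\int_0^t\mathbf 1\{p(s,\xi)>y\}\,\big(x(s,\xi)\,ds-da(s)\big).$$

The indicators corresponding to $(\xi,y)$ and $(\xi',y')$ can differ only when $|p(s,\xi)-y|\le|y'-y|+k(1)$. This happens for a time at most $2L^*(\xi)(|y'-y|+k(1))$. Therefore

$$L(t,\xi',y')-L(t,\xi,y)=2\int_0^t\big(\mathbf 1\{p(s,\xi')>y'\}-\mathbf 1\{p(s,\xi)>y\}\big)\,da(s)+\rho(t),\tag{2.7}$$

where $\|\max_t|\rho(t)|\|_r\le C(|\xi'-\xi|+|y'-y|)$. The Burkholder inequality then gives, for $y,y'$ in a bounded set,

$$\big\|\max_t|L(t,\xi',y')-L(t,\xi,y)|\big\|_r\le C(|\xi'-\xi|+|y'-y|)^{1/2}.\tag{2.8}$$

By (2.5), (2.8) and Kolmogorov's criterion, $L$ has a version continuous in all three variables. Almost surely this version is the occupation density for all rational $\xi$, and so $L^*$ is bounded on bounded sets of rationals. By (2.6) and monotonicity, $\theta$ and $x$ are locally Lipschitz in $\xi$, uniformly in $t$. The occupation formula with continuous test functions now extends by continuity to every $\xi$.

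Let $\tilde\theta$ be another solution with the same $\xi$, and put $e(t)=\max_{s\le t}|\tilde\theta-\theta|$. The two signs can differ only when $|p|\le e$. Hence $e(t)\le4ML^*(\xi)\int_0^te\,ds$, and $e=0$. This proves (i).

Let $\xi'\downarrow\xi$. By (2.6) the functions $k/(\xi'-\xi)$ are uniformly Lipschitz. Suppose that they converge uniformly to $J$ along a sequence. Along that sequence,

$$\frac1{\xi'-\xi}\operatorname{mes}\{s\le t:\,-k(s)\le p(s,\xi)<0\}\longrightarrow\int_0^tJ(s)\,L(ds,\xi).$$

Indeed, if $k/(\xi'-\xi)$ is replaced by a fixed nonnegative step function, this follows from the continuity of $L$ in $y$. The general case follows by bounding it between two step functions. Thus $J$ solves the linear equation (2.2), which has only one solution. The case $\xi'\uparrow\xi$ is the same, so both derivatives exist.

Equation (2.2) and Gronwall's lemma give

$$t\le J(t,\xi)\le\dot J(t,\xi)\le Ce^{CL(1,\xi)}.\tag{2.9}$$

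Integration by parts turns (2.2) into $\dot J=1+2M\big(JL-\int_0^t\dot JL\,ds\big)$. Gronwall's lemma applied to the difference of two such equations yields

$$\max_t|\dot J(t,\xi')-\dot J(t,\xi)|\le Ce^{C(L(1,\xi)+L(1,\xi'))}\max_t|L(t,\xi')-L(t,\xi)|.\tag{2.10}$$

This proves the continuity in (ii).

Since $J(T,\xi)\ge T$, the root $\xi_T$ exists and is unique. Optimality is verified as in [10, Theorem 3.1]. Write $x=x(\cdot,\xi_T)$ and $p=p(\cdot,\xi_T)$, so that $da=x\,dt-dp$ and $p(0)=p(T)=0$. For any admissible $v$,

$$I_T(v)-I_T(x)=\frac12\int_0^T(v-x)^2dt+\int_0^T(M|p|-pv')\,dt.$$

The last integrand is nonnegative, so $x$ is the unique minimizer.

Finally, $p(s,\xi)<0\le p(s,\xi')$ is equivalent to $\xi<\xi_s\le\xi'$. By (2.4) and (2.2),

$$\operatorname{mes}\{s\le t:\,\xi<\xi_s\le\xi'\}=\int_\xi^{\xi'}\frac{\dot J(t,\eta)-1}{2M}\,d\eta=\int_\xi^{\xi'}d\eta\int_0^tJ(s,\eta)\,L(ds,\eta).$$

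This is (2.3) for rectangles, and the general case follows. ∎

Put $G=\dot J/J$. By (2.2), $G$ satisfies the Riccati equation $dG=2M\,dL-G^2dt$ along each extremal.

**Lemma 2.1.** *For $0<t_*<1$ and $t,t'\in[t_*,1]$,*

$$\Big\|\max_{t_*\le s\le1}|G(s,\xi')-G(s,\xi)|\Big\|_r\le C|\xi'-\xi|^{1/2},\qquad\|G(t',\xi)-G(t,\xi)\|_r\le C|t'-t|^{1/2}.\tag{2.11}$$

**Proof.** The first bound follows from (2.5) and (2.8)–(2.10). For the second, use (2.5), (2.9) and the inequality $|\dot J(t')-\dot J(t)|\le2MJ(1)|L(t')-L(t)|$. ∎

## 3. Recursive form of the estimate

For $t>0$ let $\Xi(t,\cdot)$ be the inverse function of $\theta(t,\cdot)$. Put

$$X(t,y)=x(t,\Xi(t,y)),\qquad g(t)=G(t,\xi_t)>0.$$

Then $X_y=G(t,\Xi)$, $m(t)=X(t,a(t))$ and $g(t)=X_y(t,a(t))$. Let $\Lambda(t)=-\varepsilon^{-2}I_t(\hat x_t)$ be the maximal log-likelihood.

**Theorem 3.1.** *Let $0<S\le t\le1$.*

*(i) The field $X$ is locally Lipschitz on $(0,1]\times\mathbb R$. Off the graph of $a$ it satisfies*

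$$X_t+XX_y=M\operatorname{sign}(y-a(t)).\tag{3.1}$$

*(ii) We have*

$$m(t)=m(S)+\int_S^tg\,(da-m\,ds)+R(t),\tag{3.2}$$

*where, in probability,*

$$R(t)=\lim_{\eta\downarrow0}\frac{\varepsilon^2}{4\eta}\int_S^t\big[X_y(s,a(s)+\eta)-X_y(s,a(s)-\eta)\big]\,ds.\tag{3.3}$$

*(iii) The maximal log-likelihood is an Itô process:*

$$\Lambda(t)=\Lambda(S)+\frac1{\varepsilon^2}\int_S^t\Big(m\,da-\frac12m^2ds\Big)+\frac12\int_S^tg\,ds.$$

*(iv) Almost surely, for every $T\in(0,1]$, the estimate $\hat x_T$ is the only absolutely continuous solution of*

$$x'=M\operatorname{sign}(x-m(s)),\quad0<s\le T,\qquad x(T)=m(T).\tag{3.4}$$

*Moreover, $a(T)=\int_0^T\hat x_T\,ds$. The processes $m$ and $a$ generate the same augmented filtration.*

**Proof.** The field $\theta$ is continuously differentiable, and therefore $\Xi_y=1/J$ and $\Xi_t=-x/J$. The field $x$ is locally Lipschitz, and is continuously differentiable where $p\ne0$. The chain rule gives (i).

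Let $X^\eta(t,y)$ be the mean of $X(t,\cdot)$ over $[y-\eta,y+\eta]$. This field is adapted. By (3.1) it has one continuous derivative in $t$, and it has two in $y$. So Itô's formula applies to $X^\eta(t,a(t))$. At $y=a(t)$ the mean of the right side of (3.1) is zero. Hence

$$X^\eta(t,a(t))\to m(t),\qquad X^\eta_y(t,a(t))\to g(t),\qquad X^\eta_t(t,a(t))\to-m(t)g(t),$$

uniformly on $[S,1]$. The second order term in Itô's formula is the expression under the limit in (3.3). This proves (ii).

Put $A(t,\xi)=\int_0^t(\frac12x^2+M|p|)\,ds$. Substituting $da=x\,ds-dp$ in (1.2), we obtain $-I_t(\hat x_t)=A(t,\xi_t)$. The zero set of $p(\cdot,\xi)$ has measure zero, so

$$\partial_\xi A=\int_0^t(x\dot J+\dot xJ)\,ds=xJ.$$

Consequently $U(t,y)=A(t,\Xi(t,y))$ has the derivatives

$$U_y=X,\qquad U_{yy}=X_y,\qquad U_t=M|y-a(t)|-\tfrac12X^2.$$

All three are continuous, and Itô's formula for $U(t,a(t))$ gives (iii).

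Both $p(s,\xi)$ and $x(s,\xi)-m(s)$ increase strictly in $\xi$ and vanish at $\xi_s$. They therefore have the same sign, and $\hat x_T$ solves (3.4). For two solutions of (3.4), the square of their difference is nondecreasing and vanishes at $T$. Hence they coincide.

The equality $a(T)=\int_0^T\hat x_T\,ds$ is the condition $p(T,\xi_T)=0$. Thus the Borel map $a|_{[0,T]}\mapsto m|_{(0,T]}$ is one-to-one on a Borel set of full measure. Its inverse is Borel by the Lusin–Suslin theorem, and the filtrations coincide. ∎

**Remark 3.1.** By (3.4), the whole estimate $\hat x_T$ is obtained by pursuing the path of $m$ backward in time at speed $M$. Formula (3.3) identifies $R$ as the Itô correction $\frac{\varepsilon^2}2\int X_{yy}\,ds$, understood in a generalized sense. We now determine its roughness.

## 4. Power variation of a field evaluated along a Wiener path

This section does not use the particular system (2.1). Fix $0<t_*<S<T\le1$. Let $\theta(t,\xi)$ and $x(t,\xi)$ be adapted continuous fields on $[t_*,1]\times\mathbb R$ with jointly continuous derivatives in $\xi$. Suppose that $J=\partial_\xi\theta\ge c$ for a nonrandom $c>0$, and put $G=\partial_\xi x/J$. Define $\Xi$ and $X$ as in Section 3, and put

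$$\xi_t=\Xi(t,a(t)),\qquad m(t)=x(t,\xi_t),\qquad g(t)=G(t,\xi_t).$$

We impose three conditions.

**(A)** For $|\xi|\le N$, the fields $\theta$ and $x$ are Lipschitz in $t$ with a nonrandom constant. The field $G$ satisfies (2.11).

**(B)** There is a random kernel $\nu(dt,\xi)$ with $\|\nu([t_*,1],\xi)\|_r\le C$ such that, for all Borel $F\ge0$,

$$\int_{t_*}^1F(t,\xi_t)\,dt=\int d\xi\int F(t,\xi)\,\nu(dt,\xi).$$

**(C)** Put $V^\xi_\delta(t,z)=\delta^{-1/2}[G(t,\xi+\delta z)-G(t,\xi)]$. For any $\xi\ne\xi'$, the pair $(V^\xi_\delta,V^{\xi'}_\delta)$ converges stably as $\delta\downarrow0$ to a pair $(V^\xi,V^{\xi'})$. The convergence is finite-dimensional in $z$ and functional, for the uniform norm, in $t$. Given $a$, the two limits are independent, and for each $t$ the process $V^\xi(t,\cdot)$ has the law of

$$2\sigma(t,\xi)J(t,\xi)^{1/2}\beta(\cdot).$$

Here $\sigma\ge0$ is a continuous field, measurable with respect to $a$, with $\|\max_t\sigma(t,\xi)\|_r\le C$.

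Stable convergence means convergence in law jointly with any random element that is a function of $a$.

**Theorem 4.1.** *Assume (A)–(C), and put $R_0(t)=m(t)-\int_S^tg\,da$. Let $h=(T-S)/n$ and $t_i=S+ih$. For every $q\ge1$, as $n\to\infty$,*

$$h^{1-3q/4}\sum_{i=0}^{n-1}|R_0(t_{i+1})-R_0(t_i)|^q\longrightarrow c_q\int_S^T\sigma^q(t,\xi_t)\,dt\quad\text{in probability}.\tag{4.1}$$

We begin with a lemma. Let $B$ be a Wiener process. For a continuous function $v$ on $\mathbb R$ put

$$|v|_*=\sup_z\frac{|v(z)|}{1+z^2},\qquad\Phi(v)=\int_0^{B(1)}v(z)\,dz-\int_0^1v(B)\,dB,\qquad\varphi(v)=E|\Phi(v)|^q.$$

**Lemma 4.1.** *The map $\Phi$ is linear, vanishes on constants, and satisfies $\|\Phi(v)\|_r\le C|v|_*$. Moreover,*

$$|\varphi(v)-\varphi(\tilde v)|\le C(|v|_*+|\tilde v|_*)^{q-1}|v-\tilde v|_*,\qquad E\varphi(2\beta)=c_q.$$

**Proof.** The bound for $\Phi$ follows from the Burkholder inequality. It shows that $\varphi^{1/q}$ is a seminorm dominated by $C|\cdot|_*$, which gives the inequality for $\varphi$.

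For smooth $v$, Itô's formula gives $\Phi(v)=\frac12\int\ell(z)v'(z)\,dz$, where $\ell$ is the local time of $B$. Apply this to mollifications of $2\beta$, which converge to $2\beta$ in the norm $|\cdot|_*$. In the limit, $\Phi(2\beta)=\int\ell\,d\beta$. ∎

**Proof of Theorem 4.1.** It suffices to prove convergence on the events

$$\Omega_N=\Big\{\max_{t_*\le t\le1}|\xi_t|<N\Big\}.$$

Let $\pi$ be the nearest point map onto $[-N,N]$, and put $\gamma(t,y)=G(t,\pi\Xi(t,y))$. By (A) and the bound $J\ge c$, the function $\pi\Xi$ is Lipschitz on $[t_*,1]\times\mathbb R$ with a nonrandom constant. Fix $\kappa=1/(20q)$ and $\alpha=1/2-\kappa\ge9/20$. By (2.11) and Kolmogorov's criterion,

$$|\gamma(t,y)-\gamma(t',y')|\le H(|t-t'|+|y-y'|)^\alpha,\tag{4.2}$$

where $H$ has moments of all orders.

*Step 1. Freezing the field.* Put $u_i=t_i-h^{3/4}$, which exceeds $t_*$ for small $h$, and

$$\Phi_i=h^{-3/4}\Big[\int_{a(t_i)}^{a(t_{i+1})}\gamma(u_i,y)\,dy-\int_{t_i}^{t_{i+1}}\gamma(u_i,a(s))\,da(s)\Big].$$

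The field $X$ is locally Lipschitz in $t$, and $X_y=G(t,\Xi)$. So on $\Omega_N$, for all small $h$ and uniformly in $i$,

$$R_0(t_{i+1})-R_0(t_i)=\int_{a(t_i)}^{a(t_{i+1})}\gamma(t_i,y)\,dy-\int_{t_i}^{t_{i+1}}\gamma(s,a(s))\,da(s)+O(h).$$

The constant in $O(h)$ may be random. Replacing the time argument of $\gamma$ by $u_i$ changes both integrands by at most $H(2h^{3/4})^\alpha$. The resulting error has $\mathbf L_q$ norm at most $Ch^{1/2+3\alpha/4}=o(h^{3/4})$. By Minkowski's inequality, it is enough to prove that $h\sum_i|\Phi_i|^q$ has the limit stated in (4.1).

*Step 2. Averaging over the increments of $a$.* Put $\delta=h^{1/2}$ and

$$\psi(t,y)=\varphi\big(\delta^{-1/2}[\gamma(t,y+\delta\,\cdot)-\gamma(t,y)]\big).$$

By (4.2) the argument of $\varphi$ has norm at most $H\delta^{-\kappa}$. Lemma 4.1 therefore gives

$$\psi(t,y)\le CH^qh^{-1/40},\qquad|\psi(t,y)-\psi(u,y)|\le CH^qh^{1/16}\quad\text{if }|t-u|\le2h^{3/4}.\tag{4.3}$$

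By Brownian scaling, $E(|\Phi_i|^q\mid\mathcal F_{t_i})=\psi(u_i,a(t_i))$. Consider

$$Y_i=h|\Phi_i|^q-\int_{t_i}^{t_{i+1}}\psi(u_i,a(t))\,dt.$$

By Lemma 4.1 and (4.3), $\|Y_i\|_2\le Ch^{39/40}$.

Let $t\in[t_i,t_{i+1}]$. Given $\mathcal F_{u_i}$, the variables $a(t_i)$ and $a(t)$ are Gaussian with the same mean, and with variances $h^{3/4}$ and $h^{3/4}+t-t_i$. The total variation distance between their laws is at most $Ch^{1/4}$. Since $\psi(u_i,\cdot)$ is $\mathcal F_{u_i}$-measurable,

$$\sum_i\|E(Y_i\mid\mathcal F_{u_i})\|_1\le Ch^{-1+39/40+1/4}\to0.$$

The variables $Y_i-E(Y_i\mid\mathcal F_{u_i})$ are orthogonal when their indices differ by at least $h^{-1/4}+1$. Their sum therefore has second moment at most $Ch^{-5/4+39/20}$, which tends to zero. Together with (4.3), this yields

$$h\sum_i|\Phi_i|^q-\int_S^T\psi(t,a(t))\,dt\to0\quad\text{in }\mathbf L_1(P).\tag{4.4}$$

*Step 3. Averaging over $\xi$.* We have $a(t)=\theta(t,\xi_t)$. By (B), on $\Omega_N$,

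$$\int_S^T\big[\psi(t,a(t))-c_q\sigma^q(t,\xi_t)\big]\,dt=\int_{-N}^NW_\delta(\xi)\,d\xi,\tag{4.5}$$

where

$$W_\delta(\xi)=\int_S^T\big[\psi(t,\theta(t,\xi))-c_q\sigma^q(t,\xi)\big]\,\nu(dt,\xi).$$

The purpose of this identity is to replace the random point $\xi_t$ by a fixed point $\xi$, where (C) applies.

Fix $|\xi|<N$ and put $\tilde V_\delta(t,z)=\delta^{-1/2}[G(t,\pi(\xi+\delta z))-G(t,\xi)]$. By (2.11), for all real $z,z'$,

$$\big\|\max_t|\tilde V_\delta(t,z)-\tilde V_\delta(t,z')|\big\|_r\le C|z-z'|^{1/2}.$$

Apply Kolmogorov's criterion to this $\mathbf C[S,T]$-valued process on each unit interval of $z$. It gives local equicontinuity in $z$, in probability and uniformly in $\delta$. It also bounds the $\mathbf L_r$ norm of the maximum over $j\le z\le j+1$ by $C(1+|j|)^{1/2}$. Summation over $j$, with $r>2$, shows that

$$A_\delta=\sup_{t,z}\frac{|\tilde V_\delta(t,z)|}{1+|z|}$$

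is bounded in every $\mathbf L_r(P)$, uniformly in $\delta$ and $\xi$. Consequently the convergence in (C) holds for $\tilde V_\delta$ in the norm $\max_t|\cdot|_*$.

By the definition of $\psi$,

$$\psi(t,\theta(t,\xi))=\varphi\big(\tilde V_\delta(t,z_\delta(t,\cdot))\big),\qquad z_\delta(t,y)=\frac{\Xi(t,\theta(t,\xi)+\delta y)-\xi}{\delta}.$$

Here $|z_\delta|\le|y|/c$, and $z_\delta\to y/J(t,\xi)$ uniformly on compact sets. The equicontinuity and the bound for $A_\delta$ give

$$\max_t\big|\tilde V_\delta(t,z_\delta(t,\cdot))-\tilde V_\delta(t,\cdot/J(t,\xi))\big|_*\to0\quad\text{in probability}.$$

By Lemma 4.1 and stability, for $\xi\ne\xi'$ the pair $(W_\delta(\xi),W_\delta(\xi'))$ converges in law to $(W(\xi),W(\xi'))$, where

$$W(\xi)=\int_S^T\big[\varphi\big(V^\xi(t,\cdot/J(t,\xi))\big)-c_q\sigma^q(t,\xi)\big]\,\nu(dt,\xi).$$

Given $a$, the process $V^\xi(t,\cdot/J(t,\xi))$ has the law of $2\sigma(t,\xi)\beta$. So $W(\xi)$ and $W(\xi')$ have conditional mean zero by Lemma 4.1. They are also conditionally independent, and hence $EW(\xi)W(\xi')=0$.

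Further,

$$|W_\delta(\xi)|\le C\big(A_\delta^q+\max_t\sigma^q(t,\xi)\big)\,\nu([t_*,1],\xi),$$

and the right side is bounded in $\mathbf L_4(P)$. Therefore $EW_\delta(\xi)W_\delta(\xi')$ is bounded, and tends to zero for $\xi\ne\xi'$. By dominated convergence, the right side of (4.5) tends to zero in $\mathbf L_2(P)$. With (4.4), this completes the proof. ∎

## 5. The exact variation of the on-line estimate

We return to system (2.1). It remains to verify (C), and for this we use the following case of a theorem of Jacod [7, Theorem 2-1].

Let $Q_\delta$ be continuous vector local martingales of the Wiener filtration, starting at zero. Suppose that, for every $t$ and in probability, $\langle Q_\delta,a\rangle_t\to0$ and $\langle Q_\delta\rangle_t\to\Gamma_t$, where $\Gamma$ is continuous. Then $Q_\delta$ converges stably in the uniform topology. Given $a$, the limit is a centered Gaussian process with independent increments and covariance $\Gamma_t$.

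**Lemma 5.1.** *Put $Z^\xi_\delta(t,z)=\delta^{-1/2}[L(t,\xi+\delta z)-L(t,\xi)]$. For $\xi\ne\xi'$, the pair $(Z_\delta^\xi,Z_\delta^{\xi'})$ converges stably, in the sense of (C), to a pair $(Z^\xi,Z^{\xi'})$. Given $a$, the limits are independent centered Gaussian fields with*

$$E\big(Z^\xi(t,z)Z^\xi(t',z')\mid a\big)=4\,E[\beta(z)\beta(z')]\int_0^{t\wedge t'}J(s,\xi)\,L(ds,\xi).\tag{5.1}$$

**Proof.** The inequality $p(s,\xi)>0$ is equivalent to $\xi_s<\xi$. By (2.7), $Z^\xi_\delta(\cdot,z)$ differs by $O_P(\delta^{1/2})$, uniformly in $t$, from the martingale

$$Q^\xi_\delta(t,z)=2\delta^{-1/2}\int_0^t\big(\mathbf 1\{\xi_s<\xi+\delta z\}-\mathbf 1\{\xi_s<\xi\}\big)\,da(s).$$

By (2.3), the occupation density of $(\xi_s)_{s\le t}$ is $\int_0^tJ\,dL$, which is continuous in $\xi$. Hence the bracket of $Q^\xi_\delta(\cdot,z)$ and $Q^\xi_\delta(\cdot,z')$ at time $t$ tends to the right side of (5.1) with $t'=t$. The brackets with $a$ are $O(\delta^{1/2})$.

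For small $\delta$, the integrands belonging to $\xi$ and to $\xi'$ have disjoint supports, so their mutual brackets vanish. Jacod's theorem now applies. ∎

**Lemma 5.2.** *The fields (2.1) satisfy (A)–(C), with $\nu=J\,dL$ and*

$$\sigma^2(t,\xi)=4M^2\int_0^t\Big(\frac{J(s,\xi)}{J(t,\xi)}\Big)^5L(ds,\xi).$$

**Proof.** We may take $c=t_*$. Condition (A) follows from (2.1) and Lemma 2.1. Condition (B) follows from (2.3), (2.5) and (2.9). Since $J$ increases in time, $\sigma^2\le4M^2L(1,\xi)$, which gives the moment bound for $\sigma$.

Let $J,L,G$ correspond to $\xi$, and $J_1,L_1,G_1$ to $\xi+\delta z$. By (2.2), the Wronskian satisfies

$$d(\dot J_1J-\dot JJ_1)=2MJJ_1\,d(L_1-L),$$

and it vanishes at $t=0$. It equals $JJ_1(G_1-G)$. Integrating by parts, we obtain

$$V^\xi_\delta(t,z)=2M\Big[Z^\xi_\delta(t,z)-\frac1{J(t)J_1(t)}\int_0^tZ^\xi_\delta(s,z)\,d(JJ_1)(s)\Big].\tag{5.2}$$

As $\delta\to0$, we have $J_1\to J$ in $\mathbf C^1[0,1]$. By Lemma 5.1, the expression (5.2) converges stably on $[t_*,1]$, jointly for $\xi$ and $\xi'$, to

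$$V^\xi(t,z)=\frac{2M}{J^2(t)}\int_0^tJ^2(s)\,Z^\xi(ds,z).$$

Given $a$, this is a centered Gaussian process in $z$. Its covariance is $E[\beta(z)\beta(z')]$ multiplied by

$$16M^2J^{-4}(t)\int_0^tJ^5\,dL=4J(t)\,\sigma^2(t,\xi).$$

The conditional independence is inherited from Lemma 5.1. ∎

We can now state the main result, for arbitrary $f$ and $\varepsilon$.

**Theorem 5.1.** *In the model (1.1), let $M>0$ and $0<S<T\le1$. Put*

$$\sigma^2(t)=4M^2\varepsilon\int_0^t\Big(\frac{J(s,\xi_t)}{J(t,\xi_t)}\Big)^5L(ds,\xi_t).\tag{5.3}$$

*Almost surely $\sigma$ is continuous on $(0,1]$ and positive almost everywhere. The remainder $R$ in (3.2) satisfies (1.5) for every $q\ge1$. In particular, along uniform partitions and in probability,*

$$\sum_i|R(t_{i+1})-R(t_i)|^{4/3}\longrightarrow c_{4/3}\int_S^T\sigma^{4/3}(t)\,dt\in(0,\infty).$$

*The process $m$ is not a semimartingale on $[S,T]$ for any filtration to which $(m(t))_{0<t\le1}$ is adapted.*

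**Proof.** The processes $R$ and $R_0$ differ by a continuously differentiable process. Increments of order $h$ do not affect (4.1). For $\varepsilon=1$, therefore, (1.5) follows from Theorem 4.1 and Lemma 5.2.

Dividing the data by $\varepsilon$ replaces $M$, $L$, $R$ by $M/\varepsilon$, $\varepsilon L$, $R/\varepsilon$ and leaves $J$ unchanged. This gives the factor $\varepsilon$ in (5.3).

Continuity of $\sigma$ follows from Theorem 2.1. For $t>0$, the equality $\sigma(t,\xi)=0$ implies $L(t,\xi)=0$. The set of such $t$ has zero $L(dt,\xi)$-measure. By (2.3), $\sigma(t)>0$ for almost every $t$.

Suppose that $m$ is a semimartingale on $[S,T]$ for a filtration as in the statement, augmented in the usual way. By Theorem 3.1(iv), this filtration contains $(\mathcal F_t)$. By Stricker's theorem on shrinking a filtration, $m$ is then an $(\mathcal F_t)$-semimartingale, and so is $R$.

Formula (1.5) with $q=2$ shows that the continuous semimartingale $R$ has zero quadratic variation. Hence it has finite variation. But (1.5) with $q=1$ shows that $\sum_i|R(t_{i+1})-R(t_i)|$ grows like $h^{-1/4}$. This is a contradiction. ∎

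**Remark 5.1.** The quadratic variation of $m$ along uniform partitions equals $\varepsilon^2\int g^2dt$, as it would for a Kalman filter. The remainder contributes at the next order. Since

$$c_2=E\int\ell^2dz=2\iint_{0<s<t<1}\frac{ds\,dt}{\sqrt{2\pi(t-s)}}=\frac8{3\sqrt{2\pi}},$$

the sum of its squared increments is asymptotically equal to $\frac{8\sqrt h}{3\sqrt{2\pi}}\int_S^T\sigma^2dt$.

## 6. Further applications

Consider first a constraint $M_1\le x'\le M_2$ with finite $M_1<M_2$. This includes the monotone class in Section 6 of [10]. Put $b=(M_1+M_2)/2$, and subtract $bt$ from $x$ and $bt^2/2$ from $a$. We arrive at (1.2) with $M=(M_2-M_1)/2$. The on-line estimate changes only by a linear function, so it again fails to be a semimartingale.

Next consider the median process studied in [6], [12], [13]. Let $B$ be a Wiener process and let $D_t(u)$ be the flow of

$$dD=\min(D,1-D)\,dB,\qquad D_0(u)=u\in(0,1).$$

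The median is $m(t)=D_t^{-1}(1/2)$.

Put $\chi(\xi)=\frac12\int_{-\infty}^\xi e^{-|z|}dz$ and $a=-B$. Itô's formula shows that $D_t(\chi(\xi))=\chi(p(t,\xi))$, where

$$p=\theta-a,\qquad\theta(t,\xi)=\xi+\frac12\int_0^t\operatorname{sign}p(s,\xi)\,ds.\tag{6.1}$$

This is the expanding Bass–Burdzy flow. We use the following known facts [2], [6]. The local time $L(t,\xi)$ of $p(\cdot,\xi)$ at zero has a jointly continuous version. The field $\theta$ is continuously differentiable in $\xi$, with $J=e^L$.

If $\xi_t$ is the root of $p(t,\xi)=0$, then $m(t)=\chi(\xi_t)$.

**Theorem 6.1.** *Put $g(t)=\chi'(\xi_t)e^{-L(t,\xi_t)}$ and $R(t)=m(t)+\int_0^tg\,dB$. For $0<S<T\le1$ and $q\ge1$, the process $R$ satisfies (1.5) with*

$$\sigma^2(t)=g^2(t)\big(1-e^{-L(t,\xi_t)}\big).$$

*In particular, along uniform partitions and in probability, the zero energy part $R$ of the median has the finite positive $4/3$-variation $c_{4/3}\int_S^T\sigma^{4/3}dt$.*

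**Proof.** We apply Theorem 4.1 with $x(t,\xi)=\chi(\xi)$, $c=1$ and $G=\chi'(\xi)e^{-L}$.

The drift in (6.1) is bounded, so (2.5) holds. Hence, for $\xi<\xi'$,

$$\big\|\max_t|\theta(t,\xi')-\theta(t,\xi)|\big\|_r\le\int_\xi^{\xi'}\|e^{L(1,\eta)}\|_r\,d\eta\le C(\xi'-\xi).$$

The drift term in Tanaka's formula at level zero is now $\frac12\operatorname{mes}\{s\le t:p(s,\xi)>0\}$. The argument of Section 2 therefore gives (2.7) and (2.8) with $y=y'=0$. Since $\chi'$ is bounded and Lipschitz, (A) follows.

Subtracting two copies of (6.1), we get

$$\operatorname{mes}\{s\le t:\,\xi<\xi_s\le\xi'\}=\int_\xi^{\xi'}(J(t,\eta)-1)\,d\eta.$$

As $J-1=\int_0^tJ\,dL$, this gives (2.3), and hence (B) with $\nu=J\,dL$.

The proof of Lemma 5.1 used only (2.7), (2.3) and the continuity of the occupation density, so the lemma holds for (6.1). Expanding the exponential in $G$, we obtain (C) with $V^\xi=-G(\cdot,\xi)Z^\xi$. By (5.1), the conditional variance of $V^\xi(t,z)$ is

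$$4G^2(J-1)|z|=4J\cdot G^2(1-e^{-L})\,|z|.$$

Theorem 4.1 gives (1.5). Positivity of $\sigma$ almost everywhere follows from (2.3), as in Theorem 5.1. ∎

**Remark 6.1.** The classes of [10] with a bounded derivative of order $n\ge2$ are not covered here. Their adjoint variable is differentiable, so the local time argument of Section 2 does not apply. Whether the on-line estimate is a semimartingale for these classes is left open.
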